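# Hybrid Systems with Unbounded Memory: Criteria for Existence, Well-posedness, and Robust Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid system with memory flows and jumps according to rules that depend on its past. The basic theory of Liu and Teel for these systems relies on compact sets of Lipschitz memory arcs of bounded length. We allow dependence on an entire bounded past, which need not be Lipschitz and whose influence need not fade. For locally bounded, convex-valued flow maps and data that are closed along short Lipschitz prolongations, we give a tangency condition that is necessary and sufficient for existence of solutions. For flow and jump maps that are bounded on bounded sets, we show that a system is well-posed exactly when Krasovskii regularization adds no solutions. Under the same boundedness assumption, a compact set is robustly $\mathcal{KL}$ pre-asymptotically stable exactly when it is $\mathcal{KL}$ pre-asymptotically stable for the regularization. The robustness margin is a functional of the whole past, Lipschitz for a Hausdorff distance between graphs. It can be chosen to preserve an exponential estimate up to arbitrarily small losses in overshoot and rate. Some loss of rate is unavoidable.

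**Key words.** Hybrid systems, infinite delay, viability, well-posedness, Krasovskii regularization, robust stability.

**AMS subject classifications.** 34K34, 34K09, 93D09

## 1. Introduction

Feedback loops that combine resets or event-triggered updates with transmission delays lead to dynamics that are both hybrid and history dependent. Liu and Teel [10] extended the framework of hybrid inclusions [2] to such systems. They stated three main results: existence of solutions under a viability condition, well-posedness under basic conditions on the data, and robustness of $\mathcal{KL}$ pre-asymptotic stability for well-posed systems. The framework now supports Lyapunov and Matrosov theorems [9, 11] and work on integral input-to-state stability [15].

The arguments in [10] depend on compactness of the phase space. Initial arcs must be Lipschitz, and for robustness so must all arcs in the flow and jump sets. The robustness theorem also needs the memory to have bounded hybrid length. As each jump uses up one unit of this length, even a constant delay fits only if the number of jumps per delay interval is bounded in advance. Moreover, the viability condition is not necessary, and the robustness proof does not preserve the nominal decay estimate.

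This paper makes three contributions, all for systems that may depend on their entire past.

1. **Existence (Theorem 1).** Assuming convexity, local boundedness, and closedness along short Lipschitz prolongations of each arc, we characterize existence by a tangency condition. The local existence theorem of [10] is a special case.
2. **Well-posedness (Theorem 2).** If the flow and jump maps are bounded on bounded sets, well-posedness is equivalent to the absence of additional Krasovskii solutions. Example 3 shows that the basic conditions of [10] do not suffice, contrary to the statement there.
3. **Robustness (Theorem 3).** Under the same boundedness assumption, a compact set is robustly $\mathcal{KL}$ pre-asymptotically stable if and only if the regularized system obeys a $\mathcal{KL}$ estimate. Closed sets are covered when the regularized system has no finite escape. Every estimate that dominates the given one, in the sense of Definition 6, is attained with a suitable margin. Perturbations and margins here act on whole histories.

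The third result cannot be reached by the route of [10], which passes through semiglobal practical robustness. That property is false in our setting (Example 5).

Several ingredients have precedents. Necessary and sufficient tangency conditions for continuous histories are due to Haddad [4]. Convexified tangent sets appear in [3] for systems without memory, and our error-correcting construction is a form of extremal shift [8]. For path-space viability see also [6], and for regularity imposed only along prolongations see [12]. Krasovskii regularization of hybrid systems without memory is studied in [13]. Robustness of asymptotic stability for inclusions is proved in [1, 2, 14]. Our use of the stored past is related to the backward completability hypothesis of [14], and restarting a perturbed solution is the classical device of total stability theory [5, 7]. We know of no earlier global robustness theorem for hybrid inclusions with non-fading memory.

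Section 2 introduces the phase space and the assumptions. Sections 3, 4, and 5 treat existence, well-posedness, and robustness. Two convergence lemmas are proved in the appendices. Statements and numbering quoted from [10] refer to its arXiv version.

## 2. Preliminaries

**Notation.** $\mathbb B$ is the closed unit ball of $\mathbb R^n$, $\operatorname{co}$ denotes the convex hull, and $|z|_{\mathcal W}$ is the distance from $z$ to $\mathcal W$. A $\mathcal{KL}$ function $\beta(r,\ell)\ge0$ is continuous, nondecreasing in $r$, nonincreasing in $\ell$, zero at $r=0$, and tends to zero as $\ell\to\infty$.

### 2.1. Hybrid systems with memory

As in [10], a *hybrid arc* $x$ is defined on a union of sets $I^j\times\{j\}$ over consecutive integers $j$. The $I^j$ are intervals with $0\in I^0$ and $\max I^j=\min I^{j+1}$. They are closed, except that a last interval may lack its right endpoint. Each $x(\cdot,j)$ is locally absolutely continuous.

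A point $(t,j)\in\operatorname{dom}x$ is determined by its *hybrid time* $\ell=t+j$, so we also write $x(\ell)$. The set $L(x)$ of hybrid times consists of intervals separated by open gaps of length one, and $x$ is continuous on it.

A *memory arc* is a hybrid arc whose last point is $(0,0)$. Let $\mathcal M$ be the set of memory arcs with $\|\varphi\|:=\sup|\varphi|<\infty$. Their domains may be bounded or unbounded. Let $\mathcal M_{b,\lambda}$ consist of those with $\|\varphi\|\le b$ that are $\lambda$-Lipschitz on each interval. The *history* of $x$ at $(t,j)\in\operatorname{dom}x$ is
$$
\mathcal A_{[t,j]}x(s,k)=x(t+s,j+k),\qquad s\le0,\quad k\le 0,\quad (t+s,j+k)\in\operatorname{dom}x .
$$
We also denote it by $\mathcal A_{t+j}x$.

**Definition 1.** A *hybrid system with memory* $\mathcal H=(\mathcal C,\mathcal F,\mathcal D,\mathcal G)$ consists of sets $\mathcal C,\mathcal D\subseteq\mathcal M$ and maps $\mathcal F,\mathcal G:\mathcal M\rightrightarrows\mathbb R^n$, taken to be empty outside $\mathcal C$ and $\mathcal D$, respectively. A *trajectory from* $\varphi\in\mathcal M$ is a hybrid arc with $\mathcal A_0x=\varphi$ that satisfies the following at nonnegative hybrid times.

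- (S1) For each $j$ and almost every $t$, $\mathcal A_{[t,j]}x\in\mathcal C$ and $\dot x(t,j)\in\mathcal F(\mathcal A_{[t,j]}x)$.
- (S2) If $(t,j),(t,j+1)\in\operatorname{dom}x$, then $\mathcal A_{[t,j]}x\in\mathcal D$ and $x(t,j+1)\in\mathcal G(\mathcal A_{[t,j]}x)$.

A *solution* is a trajectory with $\varphi\in\mathcal C\cup\mathcal D$. It is *nontrivial* if $\sup L(x)>0$, *complete* if $\sup L(x)=\infty$, and *maximal* if it has no proper forward extension. It is *escaping* if it is unbounded and not complete.

A trajectory restarted from any of its forward histories is again a trajectory.

Finite memory is included as follows. Given $\Delta>0$, let $\pi\varphi$ be the part of $\varphi$ from the largest hybrid time not exceeding $-\Delta$ onward, whenever such a time exists. The memory operator of [10] is $\pi\mathcal A_{[t,j]}$. We identify a system with memory of size $\Delta$ with $(\pi^{-1}\mathcal C,\mathcal F\circ\pi,\pi^{-1}\mathcal D,\mathcal G\circ\pi)$, which has the same forward solutions.

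### 2.2. The space $(\mathcal M,\tilde d)$

Two memory arcs are *$\varepsilon$-close* [10] if every point $(s,k,z)$ in the graph of either has a partner $(s',k,z')$ in the graph of the other with $|s-s'|\le\varepsilon$ and $|z-z'|\le\varepsilon$. The least such $\varepsilon$ defines a metric $\tilde d$ with values in $[0,\infty]$. Topological terms and the notation $\varphi_i\to\varphi$ refer to $\tilde d$, and $\mathcal B(\varphi,r)$ is the closed ball.

We say that $\varphi_i$ converges *graphically* to $\varphi$ if the graphs converge as sets. For sequences in $\mathcal M$ we also require $\sup_i\|\varphi_i\|<\infty$. This is weaker than $\varphi_i\to\varphi$. For instance, $\|\varphi\|$ is 1-Lipschitz for $\tilde d$ but is not graphically continuous on $\mathcal M$.

A *prolongation* of $\varphi$ of length $h\ge0$ is an absolutely continuous $y:[0,h]\to\mathbb R^n$ with $y(0)=\varphi(0,0)$. Its *size* is $\max\{h,\max_t|y(t)-y(0)|\}$. We write $\varphi*y$ for the history obtained by flowing along $y$ after $\varphi$, and $\varphi_g^+$ for the history obtained by jumping to $g$.

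Convergence $y_i\to y$ means that $h_i\to h$ and $y_i(\min\{\cdot,h_i\})\to y(\min\{\cdot,h\})$ uniformly. By the Arzelà–Ascoli theorem, the set $P_{\lambda,\tau}(\varphi)$ of $\lambda$-Lipschitz prolongations of length at most $\tau$ is compact.

**Lemma 1.** *Let $\varphi_i\to\varphi$ in $\mathcal M$.*

*(a) If $(s_i,k)\in\operatorname{dom}\varphi_i$ and $s_i\to s$, then $(s,k)\in\operatorname{dom}\varphi$, $\varphi_i(s_i,k)\to\varphi(s,k)$, and $\mathcal A_{[s_i,k]}\varphi_i\to\mathcal A_{[s,k]}\varphi$.*

*(b) If $y_i$ are $\lambda$-Lipschitz prolongations of $\varphi_i$ and $y_i\to y$, then $\varphi_i*y_i\to\varphi*y$. If $g_i\to g$, then $(\varphi_i)_{g_i}^+\to\varphi_g^+$.*

*Both statements also hold with graphical convergence of memory arcs throughout.*

The proof is in Appendix A.

### 2.3. Regularity assumptions on hybrid data

We first recall the hypotheses of [10]. They concern arcs with memory of size $\Delta$, in the graphical topology.

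- (A) The sets $\mathcal C\cap\mathcal M_{b,\lambda}$ and $\mathcal D\cap\mathcal M_{b,\lambda}$ are closed. On them, $\mathcal F$ and $\mathcal G$, respectively, are outer semicontinuous with nonempty values, and $\mathcal F$ has convex values. Both maps are locally bounded relative to the arcs of norm at most $b$ in $\mathcal C$ and $\mathcal D$, respectively.
- (L) Arcs in $\mathcal C\cup\mathcal D$ of norm at most $b$ share a Lipschitz constant $\lambda(b)$.

Condition (L) is added in [10] for well-posedness and robustness. We have stated it in the form used in the proofs there.

For $\varphi\in\mathcal C$, let $\mu_r(\varphi)$ be the supremum of $|f|$ over $f\in\mathcal F(\varphi*y)$ and prolongations $y$ of size less than $r$. Put $\mu(\varphi)=\inf_{r>0}\mu_r(\varphi)$.

**Assumption 1.** $\mathcal G$ is nonempty on $\mathcal D$, and $\mathcal F$ is nonempty and convex on $\mathcal C$. For every $\varphi\in\mathcal C\setminus\mathcal D$:

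- (E1) $\mu(\varphi)<\infty$.
- (E2) For each $\lambda>0$ there is $\tau>0$ such that $\varphi*y\notin\mathcal D$ for all $y\in P_{\lambda,\tau}(\varphi)$, and the set
$$
\Gamma=\{(y,f):y\in P_{\lambda,\tau}(\varphi),\ f\in\mathcal F(\varphi*y)\}
$$
is closed.

This assumption compares only arcs that share the past $\varphi$. It is used for existence. Sections 4 and 5 use the following one instead.

**Assumption 2.** For each $b$, the maps $\mathcal F$ and $\mathcal G$ are bounded on $\{\varphi:\|\varphi\|\le b\}$.

**Definition 2.** For $\varphi\in\mathcal C\setminus\mathcal D$, the *tangent set* $T_{\mathcal C}(\varphi)$ consists of all limits of $(y_i(h_i)-y_i(0))/h_i$, where the $y_i$ are $(\mu(\varphi)+1)$-Lipschitz prolongations of $\varphi$ of lengths $h_i\downarrow0$ with $\varphi*y_i\in\mathcal C$.

## 3. Basic existence

The approximate solutions in the next proof stay in the flow set at their nodes. Each step is chosen so that it does not increase the accumulated velocity error to first order.

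**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) There is a nontrivial solution from every $\varphi\in\mathcal C\cup\mathcal D$.*

*(ii) $\mathcal F(\varphi)\cap T_{\mathcal C}(\varphi)\ne\emptyset$ for every $\varphi\in\mathcal C\setminus\mathcal D$.*

*(iii) $\mathcal F(\varphi)\cap\operatorname{co}T_{\mathcal C}(\varphi)\ne\emptyset$ for every $\varphi\in\mathcal C\setminus\mathcal D$.*

*When they hold, each maximal solution $x$ is of exactly one of three types:*

*(a) it is complete;*

*(b) its last interval $I^J$ is open at a finite right endpoint $T$, and $\dot x(\cdot,J)$ is not integrable near $T$;*

*(c) it has a last point, at which its history lies outside $\mathcal C\cup\mathcal D$.*

*Under Assumption 2, solutions of type (b) are escaping. Type (c) is excluded if $\mathcal C\cup\mathcal D$ contains $\overline{\mathcal C}$ and all $\varphi_g^+$ with $g\in\mathcal G(\varphi)$.*

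*Proof.* From $\varphi\in\mathcal D$ one can jump, so fix $\varphi\in\mathcal C\setminus\mathcal D$. Put $\lambda=\mu(\varphi)+2$ and choose $r$ with $\mu_r(\varphi)\le\lambda-1$. Take $\tau$ from (E2), reduced so that $\lambda\tau<r$. Then $\Gamma$ is compact, and so is its projection
$$
Q=\{y\in P_{\lambda,\tau}(\varphi):\varphi*y\in\mathcal C\}.
$$
Every $y\in Q$ has size less than $r$, so $\mu(\varphi*y)\le\lambda-1$. Compactness of $\Gamma$ also gives, for $y\in Q$ and $\eta>0$,
$$
(y',f)\in\Gamma,\quad y'\text{ sufficiently close to }y\quad\Longrightarrow\quad f\in\mathcal F(\varphi*y)+\eta\mathbb B. \tag{1}
$$
The set on the right is compact and convex.

***Necessity.*** A nontrivial solution from $\varphi$ begins with a flow $y$, which is $(\lambda-1)$-Lipschitz near $0$. Choose $h_i\downarrow0$ with $y|_{[0,h_i]}\in Q$ such that $(y(h_i)-y(0))/h_i$ converges, say to $v$. Then $v\in T_{\mathcal C}(\varphi)$. By (1) at the prolongation of length zero, $\dot y(t)\in\mathcal F(\varphi)+\eta\mathbb B$ for almost all small $t$. Averaging and letting $\eta\downarrow0$ gives $v\in\mathcal F(\varphi)$. Thus (i) implies (ii), which implies (iii).

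***Construction of approximate solutions.*** Assume (iii) and fix $\varepsilon>0$. Consider pairs $(y,f)$ with $y\in Q$ of length $h$ and $f:[0,h)\to\lambda\mathbb B$ measurable. Put
$$
e(t)=y(t)-y(0)-\int_0^tf(s)\,ds.
$$
Call the pair *admissible* if $|e(h)|^2\le\varepsilon h$ and, for each $t\in[0,h)$, some $\theta\in[0,t]$ satisfies
$$
t-\theta\le\varepsilon,\qquad |e(\theta)|^2\le\varepsilon\theta,\qquad (y|_{[0,\theta]},f(t))\in\Gamma. \tag{2}
$$
The pair of length zero is admissible. Order the admissible pairs by extension. A chain has an upper bound: take its union, extend $y$ to the right endpoint by the Lipschitz bound, and use the closedness of $Q$ and the continuity of $e$. By Zorn's lemma there is a maximal pair.

**Claim A.** *A maximal pair has length $\tau$.*

*Proof of Claim A.* Suppose $h<\tau$, and let $\psi=\varphi*y\in\mathcal C\setminus\mathcal D$. Choose $g\in\mathcal F(\psi)\cap\operatorname{co}T_{\mathcal C}(\psi)$. As $g$ is a convex combination of tangent vectors, one of them, $v$, satisfies $\langle e(h),v-g\rangle\le0$.

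By Definition 2 there is a $\lambda$-Lipschitz prolongation $z$ of $\psi$, of length $0<a\le\min\{\varepsilon,\tau-h\}$, with $\psi*z\in\mathcal C$ and
$$
2\langle e(h),u-g\rangle+a|u-g|^2\le\varepsilon,\qquad u:=\frac{z(a)-z(0)}a.
$$
Append $z$ to $y$ and set $f=g$ on $[h,h+a)$. Then
$$
|e(h+a)|^2=|e(h)+a(u-g)|^2\le\varepsilon(h+a),
$$
and (2) holds on the new interval with $\theta=h$. This contradicts maximality. ∎

***Passage to the limit.*** Take maximal pairs $(y_i,f_i)$ for $\varepsilon_i\to0$. By (2), their errors satisfy $|e_i|\le\sqrt{\varepsilon_i\tau}+2\lambda\varepsilon_i$ on $[0,\tau]$. Along a subsequence, $y_i\to y$ uniformly. Since $Q$ is closed, (2) shows that $y|_{[0,t]}\in Q$ for every $t$.

Let $y$ be differentiable at $t\in(0,\tau)$. Put $K=\mathcal F(\varphi*y|_{[0,t]})$ and fix $\eta>0$. By (1) and (2), for small $a>0$ and large $i$ we have $f_i(s)\in K+\eta\mathbb B$ on $[t,t+a]$. Hence
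$$
\frac{y(t+a)-y(t)}a=\lim_{i\to\infty}\frac1a\int_t^{t+a}f_i(s)\,ds\in K+\eta\mathbb B.
$$
Letting $a\downarrow0$ and then $\eta\downarrow0$ gives $\dot y(t)\in K$. This proves (i).

***Maximal solutions.*** Let $x$ be maximal and not complete. If it has a last point, then (i) forces (c). Otherwise its last interval is open at some finite $T$. If the derivative were integrable near $T$, the solution would extend to $T$, so (b) holds. Under Assumption 2, a bounded solution has bounded forward derivative and is not of type (b).

Finally, a last history is the initial arc, or the result of a jump, or the end of a flow interval of positive length. In the third case it lies in $\overline{\mathcal C}$ by Lemma 1(a). This proves the last assertion. ∎

**Remark 1.** Theorem 1 contains the local existence statement of [10, Theorem 2]. Assume (A) and discard the non-Lipschitz arcs from $\mathcal C$ and $\mathcal D$. For small $\tau$, the interval $(-\Delta,-\Delta+\tau]$ is either contained in $L(\varphi)$ or disjoint from it. As the length of $y$ runs through $[0,\tau]$, the oldest point retained in $\pi(\varphi*y)$ therefore moves along one interval of $\operatorname{dom}\varphi$ or stays fixed.

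It follows that $y\mapsto\pi(\varphi*y)$ is continuous on $P_{\lambda,\tau}(\varphi)$, and that $\pi(\varphi*y)\to\pi\varphi$ as the size of an arbitrary prolongation tends to zero. Thus (A) implies Assumption 1. The cone of [10] is defined by affine prolongations, so each of its elements that belongs to $\mathcal F(\varphi)$ belongs to $T_{\mathcal C}(\varphi)$.

**Example 1.** Let $\mathcal C$ consist of the arcs with values in the unit circle, $\mathcal D=\emptyset$, and $\mathcal F(\varphi)=\{R\varphi(0,0)\}$, where $R$ is rotation by a right angle. Only constant affine functions stay on the circle, so the viability condition of [10] fails at every arc. Condition (ii) holds at every arc.

## 4. Well-posedness

We use the perturbations of [10], applied to whole histories and without a Lipschitz restriction.

**Definition 3.** For $\rho:\mathcal M\to\mathbb R_{\ge0}$, put $\mathcal B_\rho(\varphi)=\mathcal B(\varphi,\rho(\varphi))$. The system $\mathcal H_\rho$ has the data
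$$
\begin{aligned}
\mathcal C_\rho&=\{\varphi:\mathcal B_\rho(\varphi)\cap\mathcal C\ne\emptyset\},&
\mathcal F_\rho(\varphi)&=\overline{\operatorname{co}}\,\mathcal F(\mathcal B_\rho(\varphi))+\rho(\varphi)\mathbb B,\\
\mathcal D_\rho&=\{\varphi:\mathcal B_\rho(\varphi)\cap\mathcal D\ne\emptyset\},&
\mathcal G_\rho(\varphi)&=\bigcup_{v\in\mathcal G(\mathcal B_\rho(\varphi))}\big(v+\rho(\varphi_v^+)\mathbb B\big).
\end{aligned}
$$
For a constant $\rho\equiv\delta$ we write $\mathcal H_\delta$.

The *regularization* $\widehat{\mathcal H}$ has flow set $\overline{\mathcal C}$ and jump set $\overline{\mathcal D}$. Its jump map $\widehat{\mathcal G}(\varphi)$ is the set of limits of sequences $g_i\in\mathcal G(\varphi_i)$ with $\varphi_i\to\varphi$. Its flow map $\widehat{\mathcal F}(\varphi)$ is the closed convex hull of the corresponding set for $\mathcal F$.

We call $\mathcal H$ *closed* if $\widehat{\mathcal H}=\mathcal H$. We call it *graphically closed* if the same construction with graphical convergence returns $\mathcal H$. Graphically closed systems are closed.

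Two facts follow from the definitions and Lemma 1.

- (F1) Every nontrivial trajectory of $\widehat{\mathcal H}$ is a solution of $\widehat{\mathcal H}$.
- (F2) If $\rho$ is continuous, and positive at all forward histories of a solution of $\widehat{\mathcal H}$, then that solution also solves $\mathcal H_\rho$.

For the jumps in (F2), note that $g_i\to g$ and $\rho(\varphi_g^+)>0$ imply $|g-g_i|\le\rho(\varphi_{g_i}^+)$ for large $i$.

**Definition 4.** $\mathcal H$ is *well-posed* if the following holds. Let $\rho$ be bounded on sets of bounded norm and let $\delta_i\downarrow0$. Let $x_i$ be solutions of $\mathcal H_{\delta_i\rho}$ whose graphs converge, with $\mathcal A_0x_i\to\varphi$.

(a) If the sequence is *locally eventually bounded*, meaning that $\limsup_i\sup_{\ell\le T}|x_i(\ell)|<\infty$ for each $T$, then its limit is a solution of $\mathcal H$ from $\varphi$.

(b) Otherwise, for some $\ell^*<\infty$, the part of the limit with $t+j<\ell^*$ is an escaping solution of $\mathcal H$ from $\varphi$.

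This adapts the definition in [10]. Here whole initial histories converge, and escape means unboundedness in finite hybrid time.

**Lemma 2.** *Let Assumption 2 hold, let $\rho$ be bounded on sets of bounded norm, and let $\delta_i\to0$. Let $x_i$ be trajectories of $\mathcal H_{\delta_i\rho}$ with last hybrid times $\ell_i\le T$ and $\mathcal A_0x_i\to\varphi$.*

*(a) If the $x_i$ are uniformly bounded, there is a trajectory $x$ of $\widehat{\mathcal H}$ from $\varphi$, with last time $\ell$, such that along a subsequence the last points converge to that of $x$ and $\mathcal A_{\ell_i}x_i\to\mathcal A_\ell x$.*

*(b) Otherwise $\widehat{\mathcal H}$ has an escaping solution $x$ from $\varphi$. Along a subsequence, the graphs of $x_i$ converge to that of $x$ in the region $t+j<\sup L(x)$.*

The proof is in Appendix B.

**Theorem 2.** *Under Assumption 2, $\mathcal H$ is well-posed if and only if every solution of $\widehat{\mathcal H}$ is a solution of $\mathcal H$. In particular, closed systems satisfying Assumption 2 are well-posed.*

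*Proof.* ***Necessity.*** Cut a solution of $\widehat{\mathcal H}$ at any forward point. By (F2), the resulting arc solves $\mathcal H_\delta$ for every $\delta>0$. Definition 4(a), applied to a constant sequence, shows that it solves $\mathcal H$. As the point was arbitrary, so does the whole solution.

***Sufficiency.*** Let $x_i$ be as in Definition 4, so that $\varphi\in\overline{\mathcal C}\cup\overline{\mathcal D}$. If the sequence is not locally eventually bounded, then $|x_i(\ell_i)|\to\infty$ along a subsequence, for some bounded times $\ell_i\ge0$. Cut the arcs at these times and apply Lemma 2(b).

Otherwise, for each integer $m\ge1$ and all large $i$, restrict $x_i$ to hybrid times at most $m$. The restrictions are uniformly bounded, hence Lipschitz in forward time. If a last endpoint is missing, add it by continuity. This does not affect limits of graphs.

Lemma 2(a) and a diagonal argument give limit trajectories $x^m$ of $\widehat{\mathcal H}$. By Lemma 1(a), $x^m$ is an initial piece of $x^{m+1}$. Their union $x$ solves $\widehat{\mathcal H}$, and hence $\mathcal H$. The graph of $x^m$ is contained in $\lim_i\operatorname{gph}x_i$ and contains every point of this limit with $t+j<m$. The limit is therefore $\operatorname{gph}x$. ∎

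**Example 2 (a delay with no bound on the number of jumps).** Fix $h>0$, closed sets $C_0,D_0\subseteq\mathbb R^{2n}$, and continuous $f,g:\mathbb R^{2n}\to\mathbb R^n$. Work on the closed set of arcs with $\inf\{s:(s,k)\in\operatorname{dom}\varphi\}\le-h-1$. Put
$$
Z(\varphi)=\{(\varphi(0,0),\varphi(-h,k)):(-h,k)\in\operatorname{dom}\varphi\},
$$
$$
\mathcal F(\varphi)=\operatorname{co}f(Z(\varphi)\cap C_0),\qquad \mathcal G(\varphi)=g(Z(\varphi)\cap D_0).
$$
Let $\mathcal C$ and $\mathcal D$ be the sets where these maps are nonempty.

If $\varphi_i\to\varphi$ and $(-h,k_i)\in\operatorname{dom}\varphi_i$, then the $k_i$ are bounded, because $\varphi$ has finitely many jumps after time $-h-\frac12$. By Lemma 1(a), every sequence $z_i\in Z(\varphi_i)$ has a cluster point in $Z(\varphi)$. Together with Carathéodory's theorem, this shows that the system is closed. It satisfies Assumption 2, and Lemma 1(b) gives Assumption 1. The same argument allows several delays, as in event-triggered loops, and an additional dependence on the non-fading quantity $\|\varphi\|$.

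**Example 3 (the basic conditions are not enough).** Let $\Delta=1$ and $\mathcal F=\mathcal G=\{0\}$. Let $\mathcal C=\mathcal D$ consist of the zero arcs with memory of size $1$ whose domain contains a point with $k=-1$. Conditions (A) and (L) hold.

Start from the zero arc on $\{(0,-1),(0,0)\}$ and flow for time $t$. The truncated history contains the old jump exactly when $t<1$. Thus flowing for time $1-1/i$ and then jumping gives a solution. The limit of these solutions jumps at $t=1$, and is not a solution. So [10, Theorem 3] needs a further hypothesis. The solution that only flows until $t=1$ is maximal and of type (c), which also contradicts the last sentence of [10, Theorem 2].

**Remark 2.** A system that satisfies (A) and (L) and is well-posed in the sense of [10] satisfies Assumption 2 and is graphically closed. Boundedness follows from local boundedness on compact sets.

For closedness, let $\psi_i$ converge graphically to $\psi$, with $\pi\psi_i\in\mathcal C\cup\mathcal D$. By (L), a subsequence of $\pi\psi_i$ has a graphical limit $\chi$. Well-posedness in the sense of [10], applied to the trivial solutions $\psi_i$, gives $\chi=\pi\psi$. Now apply (A).

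## 5. Robustness of $\mathcal{KL}$ stability

Let $\mathcal W\subseteq\mathbb R^n$ be nonempty and closed, and put $\|\varphi\|_{\mathcal W}=\sup_{s,k}|\varphi(s,k)|_{\mathcal W}$.

**Definition 5.** A system *obeys* $\beta\in\mathcal{KL}$ if all its solutions satisfy
$$
|x(\ell)|_{\mathcal W}\le\beta(\|\mathcal A_0x\|_{\mathcal W},\ell),\qquad 0\le\ell\in L(x).
$$
If it obeys some $\beta$, then $\mathcal W$ is *$\mathcal{KL}$ pre-asymptotically stable*. A *margin* is a continuous $\rho:\mathcal M\to\mathbb R_{\ge0}$ that is positive wherever $\|\varphi\|_{\mathcal W}>0$. The stability is *robust* if it holds for $\mathcal H_\rho$ with some margin $\rho$.

As usual, we take $\beta(r,0)\ge r$.

**Definition 6.** A function $\tilde\beta\in\mathcal{KL}$ *dominates* $\beta$ if:

- (D1) $\beta(r,\ell)<\tilde\beta(r,\ell)$ for all $r>0$ and $\ell\ge0$;
- (D2) for all $r,R,c>0$, we have $\beta(R,\ell-c)<\tilde\beta(r,\ell)$ for all sufficiently large $\ell$.

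Dominating functions always exist, and can be taken close to $\beta$. Choose strictly increasing $L_k\ge k$ with $\beta(k,L_k-k)\le k^{-2}$. Choose a continuous nonincreasing $\vartheta:\mathbb R_{\ge0}\to(0,1]$ that tends to zero and has $\vartheta(L_{k+1})\ge1/k$. For any $\eta>0$, the function $\beta(r,\ell)+\eta r\vartheta(\ell)$ dominates $\beta$. Indeed, for large $k$ and $\ell\in[L_k,L_{k+1}]$,
$$
\beta(R,\ell-c)\le k^{-2}<\eta r\vartheta(\ell).
$$

We first obtain a tolerance on a finite horizon. It depends on the initial arc.

**Lemma 3.** *Let Assumption 2 hold and let $\widehat{\mathcal H}$ obey $\beta$. Suppose that $\mathcal W$ is compact or that $\widehat{\mathcal H}$ has no escaping solution. For $T,\varepsilon>0$ there is $\delta:\mathcal M\to(0,1]$ with the following properties.*

*(a) Every trajectory from $\varphi$ of the constantly perturbed system $\mathcal H_{\delta(\varphi)}$ satisfies*
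$$
|x(\ell)|_{\mathcal W}\le\beta(\|\varphi\|_{\mathcal W},\ell)+\varepsilon,\qquad \ell\in L(x)\cap[0,T]. \tag{3}
$$

*(b) The function $q(\psi)=\inf\{\delta(\mathcal A_\ell\psi):\ell\in L(\psi),\ \ell\ge-T\}$ satisfies $\liminf_iq(\psi_i)>0$ along every convergent sequence.*

*Proof.* Call $c\in(0,1]$ *good* for $\varphi$ if (3) holds for all trajectories of $\mathcal H_c$ from $\varphi$. Positive numbers below a good number are good. Let $\delta(\varphi)$ be half the supremum of the good numbers, with $\sup\emptyset=0$.

Suppose that $\varphi_i\to\varphi$ and $\delta(\varphi_i)\to0$. Then there are $c_i\to0$ and trajectories $x_i$ of $\mathcal H_{c_i}$ from $\varphi_i$ that violate (3). Stop $x_i$ at the first $\ell_i\in[0,T]$ with
$$
|x_i(\ell_i)|_{\mathcal W}\ge\beta(\|\varphi_i\|_{\mathcal W},\ell_i)+\varepsilon.
$$
The stopped arcs are uniformly bounded. For compact $\mathcal W$ this is clear before time $\ell_i$, and Assumption 2 bounds a final jump. In the other case it follows from Lemma 2(b).

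Lemma 2(a) now gives a trajectory of $\widehat{\mathcal H}$ from $\varphi$ with $|x(\ell)|_{\mathcal W}\ge\beta(\|\varphi\|_{\mathcal W},\ell)+\varepsilon$. Since $\beta(r,0)\ge r$, we have $\ell>0$. By (F1), this contradicts the estimate $\beta$.

Thus $\liminf_i\delta(\varphi_i)>0$ along convergent sequences. Constant sequences give $\delta>0$, and hence (a).

If (b) failed, then along a subsequence there would be points $(s_i,k)\in\operatorname{dom}\psi_i$, with $s_i$ convergent, such that $\delta(\mathcal A_{[s_i,k]}\psi_i)\to0$. These histories converge by Lemma 1(a), which is impossible by what we have just shown. ∎

The function $q$ reads the starting arc of a recent piece of trajectory from the current history. This takes the place of compactness of the phase space.

**Theorem 3 (robustness with a prescribed estimate).** *Let Assumption 2 hold. Suppose that $\mathcal W$ is compact, or that $\mathcal W$ is closed and $\widehat{\mathcal H}$ has no escaping solution.*

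*(a) If $\widehat{\mathcal H}$ obeys $\beta$ and $\tilde\beta$ dominates $\beta$, then $\mathcal H_\rho$ obeys $\tilde\beta$ for some Lipschitz margin $\rho$.*

*(b) If $\mathcal H_\rho$ obeys $\tilde\beta$ for some margin $\rho$, then $\widehat{\mathcal H}$ obeys $\tilde\beta$.*

*Consequently, $\mathcal W$ is robustly $\mathcal{KL}$ pre-asymptotically stable for $\mathcal H$ if and only if it is $\mathcal{KL}$ pre-asymptotically stable for $\widehat{\mathcal H}$.*

*Proof.* ***Choice of constants.*** For $m\ge1$, choose $a_m\in(0,1]$ decreasing to zero with $\tilde\beta(a_m,0)\le1/(m+1)$. Put
$$
J_m=[a_m,m+1],\qquad R_m=\tilde\beta(m+1,0).
$$
Choose $\sigma_m\ge0$ with
$$
\max\{\tilde\beta(m+1,\sigma_m/2),\ e^{-\sigma_m/2}R_m\}\le\frac1{m+1}. \tag{4}
$$
By (D2), there are $T_m\ge\sigma_m+1$, strictly increasing to infinity, such that $\beta(R_m,\ell-\sigma_m-1)<\tilde\beta(a_m,\ell)$ for all $\ell\ge T_m$. By this inequality, (D1), and compactness, there are $\varepsilon_m>0$ such that, for all $m$,
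$$
\beta(r,\ell)+\varepsilon_m<\tilde\beta(r,\ell),\qquad r\in J_m,\quad \ell\in[0,T_m], \tag{5}
$$
$$
\beta(R_m,\ell-\sigma_m-1)+\varepsilon_{m+1}<\tilde\beta(a_m,\ell),\qquad \ell\in[T_m,T_{m+1}]. \tag{6}
$$
Let $\delta_m$ and $q_m$ be the functions given by Lemma 3 for $(T_m,\varepsilon_m)$.

***Construction of the margin.*** Define
$$
\omega(\psi)=\sup_{s,k}e^{s+k}|\psi(s,k)|_{\mathcal W},\qquad
\mathcal K_m=\{\psi:\|\psi\|_{\mathcal W}\ge m\ \text{ or }\ \omega(\psi)\le1/m\}.
$$
Since $\omega\le\|\cdot\|_{\mathcal W}$, we have $\mathcal K_1=\mathcal M$. Matching partners gives
$$
\omega(\varphi)\le e^d(\omega(\psi)+d),\qquad d=\tilde d(\varphi,\psi). \tag{7}
$$
Set
$$
p(\psi)=\min\Big\{\|\psi\|_{\mathcal W},\ \tfrac12\inf_{m:\,\psi\in\mathcal K_m}q_m(\psi)\Big\},\qquad
\rho(\varphi)=\inf_{\psi\in\mathcal M}\big[p(\psi)+\tfrac12\tilde d(\varphi,\psi)\big].
$$
Then $0\le\rho\le p$, and $\rho$ is $\frac12$-Lipschitz.

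Suppose that $\rho(\varphi)=0$ and $\|\varphi\|_{\mathcal W}>0$. There are $\psi_i\to\varphi$ with $p(\psi_i)\to0$. For large $i$, the numbers $\|\psi_i\|_{\mathcal W}$ are bounded and, by (7), the numbers $\omega(\psi_i)$ are bounded away from zero. Only finitely many $\mathcal K_m$ contain any of these $\psi_i$. Hence $q_m(\psi_i)\to0$ along a subsequence for a fixed $m$, contrary to Lemma 3(b). So $\rho$ is a margin.

***Initial arcs with $\|\varphi\|_{\mathcal W}>0$.*** Let $x$ be a trajectory of $\mathcal H_\rho$ with $r=\|\mathcal A_0x\|_{\mathcal W}>0$. Suppose that
$$
|x(\ell_1)|_{\mathcal W}\ge\tilde\beta(r,\ell_1) \tag{8}
$$
for some $\ell_1\ge0$. Take the first such time and cut $x$ there. By (D1), $\ell_1>0$.

Let $m_0$ be the least index with $r\in J_{m_0}$. We choose an index $m$ and a restart time $\ell_0$ as follows.

- *Case 1: $\ell_1\le T_{m_0}$.* Take $m=m_0$ and $\ell_0=0$.
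- *Case 2: $\ell_1>T_{m_0}$.* Take $m>m_0$ with $T_{m-1}<\ell_1\le T_m$, and take $\ell_0\in L(x)\cap[\sigma_{m-1},\sigma_{m-1}+1]$. This set is nonempty because the gaps of $L(x)$ are open and have length one.

In both cases $0<\ell_1-\ell_0\le T_m$. In Case 2 we have $r\in J_{m-1}$ and $\|\mathcal A_{\ell_0}x\|_{\mathcal W}\le R_{m-1}$. Therefore (5) or (6) gives
$$
\beta(\|\mathcal A_{\ell_0}x\|_{\mathcal W},\ell_1-\ell_0)+\varepsilon_m<\tilde\beta(r,\ell_1). \tag{9}
$$
Put $\delta=\delta_m(\mathcal A_{\ell_0}x)$.

**Claim B.** *Let $z$ be a hybrid arc that agrees with $x$ up to $\ell_0$, and let $\ell\in L(z)\cap[\ell_0,\ell_1]$. If $|z(\ell')|_{\mathcal W}\le\tilde\beta(r,\ell')$ for all $\ell'\in L(z)\cap[0,\ell]$, then $\rho(\mathcal A_\ell z)\le\delta/2$.*

*Proof of Claim B.* Let $\psi=\mathcal A_\ell z$. Since $\ell-\ell_0\le T_m$, we have $q_m(\psi)\le\delta$. It thus suffices to show that $\psi\in\mathcal K_m$.

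In Case 1 this is clear if $m=1$. If $m>1$, then $r\notin J_{m-1}$. Either $r>m$, so that $\|\psi\|_{\mathcal W}>m$, or $r<a_{m-1}$, so that $\omega(\psi)\le\tilde\beta(a_{m-1},0)\le1/m$.

In Case 2, split the history at hybrid time $\ell/2$. As $r\le m$ and $\ell\ge\sigma_{m-1}$, (4) gives
$$
\omega(\psi)\le\max\{\tilde\beta(m,\ell/2),\ e^{-\ell/2}R_{m-1}\}\le1/m.\qquad∎
$$

**Claim C.** *The piece of $x$ from $\ell_0$ to $\ell_1$ is a trajectory of $\mathcal H_\delta$.*

*Proof of Claim C.* Claim B gives $\rho(\mathcal A_\ell x)\le\delta/2$ for $\ell_0\le\ell<\ell_1$. It remains to bound the additive errors at jumps. For a jump from $\psi$ to $g$, take $v\in\mathcal G(\mathcal B_\rho(\psi))$ with $|g-v|\le\rho(\psi_v^+)$. The Lipschitz bound gives
$$
|g-v|\le\rho(\psi_g^+)+\tfrac12|g-v|.
$$
Hence $|g-v|\le\delta$ for every jump of the piece that lands before $\ell_1$.

If a jump lands at $\ell_1$, let $z$ be $x$ with its last value $g$ replaced by $v$. The piece of $z$ from $\ell_0$ is a trajectory of $\mathcal H_\delta$. By Lemma 3(a) and (9), $|v|_{\mathcal W}<\tilde\beta(r,\ell_1)$. Claim B now applies to $z$ at $\ell_1$, and gives $|g-v|\le\rho(\psi_v^+)\le\delta/2$. ∎

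Claim C, Lemma 3(a), and (9) contradict (8). So every trajectory of $\mathcal H_\rho$ with $r>0$ satisfies the estimate $\tilde\beta$.

***Initial arcs with values in $\mathcal W$.*** If $\|\psi\|_{\mathcal W}=0$, then $\rho(\psi)=0$. Any $v\in\mathcal G(\psi)$ lies in $\mathcal W$ by the estimate $\beta$, so $\rho(\psi_v^+)=0$ as well. Thus no jump of $\mathcal H_\rho$ from $\psi$ leaves $\mathcal W$.

Suppose that $\|\mathcal A_0x\|_{\mathcal W}=0$ and $|x(\ell_1)|_{\mathcal W}>0$. The function $N(\ell)=\|\mathcal A_\ell x\|_{\mathcal W}$ is continuous along flows and cannot leave zero at a jump. It therefore takes arbitrarily small positive values at times $\ell_0<\ell_1$. Restarting at such times gives
$$
|x(\ell_1)|_{\mathcal W}\le\tilde\beta(N(\ell_0),0).
$$
The right side can be made arbitrarily small, a contradiction. This proves (a).

***Proof of (b).*** By (F2), a solution of $\widehat{\mathcal H}$ with $\|\mathcal A_0x\|_{\mathcal W}>0$ solves $\mathcal H_\rho$, and so satisfies the estimate.

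Now let $\|\psi\|_{\mathcal W}=0$ and $g\in\widehat{\mathcal G}(\psi)$. Write $g=\lim g_i$ with $g_i\in\mathcal G(\psi_i)$ and $\psi_i\to\psi$. Then $|g_i|_{\mathcal W}\le\tilde\beta(\|\psi_i\|_{\mathcal W},1)\to0$, so $g\in\mathcal W$. The restart argument above, together with (F1), shows that solutions of $\widehat{\mathcal H}$ from arcs in $\mathcal W$ remain in $\mathcal W$. This proves (b).

The final equivalence follows because dominating functions exist. ∎

**Corollary 1.** *Let $\mathcal H$ be well-posed and satisfy Assumption 2. Let $\mathcal W$ be compact, or let $\mathcal W$ be closed and $\mathcal H$ have no escaping solution. If $\mathcal W$ is $\mathcal{KL}$ pre-asymptotically stable, then it is robustly so.*

*If moreover $\mathcal H$ obeys $Mre^{-a\ell}$ with $M\ge1$, then for all $M'>M$ and $0<a'<a$ there is a Lipschitz margin $\rho$ such that $\mathcal H_\rho$ obeys $M're^{-a'\ell}$.*

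*Proof.* By Theorem 2, $\mathcal H$ and $\widehat{\mathcal H}$ have the same solutions. The second exponential dominates the first. Apply Theorem 3. ∎

In the compact setting of [10], a continuous positive margin is automatically bounded below on bounded Lipschitz sets away from $\mathcal W$. A corresponding bound holds for graphically closed systems with unbounded memory, and in particular for those of Remark 2.

**Proposition 1.** *In Theorem 3(a), suppose also that $\mathcal W$ is compact and $\mathcal H$ is graphically closed. Then the margin constructed there satisfies*
$$
\inf\{\rho(\varphi):\varphi\in\mathcal M_{b,\lambda},\ \omega(\varphi)\ge\eta\}>0\qquad\text{for all }b,\lambda,\eta>0.
$$

*Proof.* The proofs of Lemma 2(a) and of Lemma 3 for compact $\mathcal W$ use four properties of convergence:

- Lemma 1 holds.
- Convergent sequences are bounded in norm.
- Changes of vanishing $\tilde d$-size preserve limits.
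- $\|\cdot\|_{\mathcal W}$ is lower semicontinuous.

Graphical convergence has all four, and the corresponding regularization is $\mathcal H$. So Lemma 3(b) holds along graphically convergent sequences, for the same functions $q_m$.

Suppose that $\rho(\varphi_i)\to0$ with $\varphi_i$ in the stated set. Choose $\psi_i$ with $p(\psi_i)\to0$ and $\tilde d(\varphi_i,\psi_i)\to0$. By a diagonal argument, we may assume that the endpoints of each interval of $\operatorname{dom}\varphi_i$ converge in $[-\infty,0]$, or that the interval is eventually absent. The Arzelà–Ascoli theorem then gives a subsequence along which $\varphi_i$, and hence $\psi_i$, converges graphically to an arc in $\mathcal M_{b,\lambda}$.

By (7), $\omega(\psi_i)\ge\eta/2$ for large $i$, and the norms of the $\psi_i$ are bounded. Only finitely many $\mathcal K_m$ contain any of these arcs. Thus some fixed $q_m$ tends to zero along a further subsequence, a contradiction. ∎

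The next three examples show the limits of Theorem 3. Each system is closed and satisfies Assumption 2.

**Example 4 (the rate cannot be kept).** Let the state $(u,z)$ flow by $\dot u=-u$, $\dot z=z$ when $z\in[0,1]$, and jump to $(u,0)$ when $z=1$. Take $\mathcal W=\{0\}\times[0,1]$. Each solution jumps at most once, so the system obeys $re^{1-\ell}$.

Under any margin, a solution starting at $(1,1)$ can reset $z$ to a small positive value at every jump. It then jumps infinitely often, and $|u(t,j)|e^{t+j}=e^j$. Hence $a'=a$ is impossible in Corollary 1, whatever the value of $M'$.

**Example 5 (semiglobal practical robustness can fail).** Let $n=2$, $\mathcal W=\{0\}$, and $\mathcal C=\emptyset$. Let $\mathcal D$ consist of the arcs with a finite number $\nu(\varphi)$ of jumps, and put
$$
\mathcal G(\varphi)=\big\{\big(0,\ 2\|\varphi\|\min\{1,\nu(\varphi)|\varphi_1(0,0)|\}\big)\big\},
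$$
where $\varphi_1$ is the first component. Arcs at finite distance have the same number of jumps, so the system is closed. The first jump lands in $2\|\varphi\|\mathbb B$, and all later jumps land at zero. By Corollary 1, the origin is robustly exponentially stable.

Under a constant perturbation $\delta>0$, however, one can start from a zero arc and add $(\delta,0)$ at every jump. Once $\nu\delta\ge1$ and one jump has occurred, the norm of the history at least doubles at each further jump. So arbitrarily small constant perturbations produce unbounded solutions.

**Example 6 (a prescribed estimate can require the remote past).** For $\dot x=-x$ and $\mathcal W=\{0\}$, the function
$$
\tilde\beta(r,\ell)=re^{-\ell}+\min\{r,1\}e^{-\ell/2}
$$
dominates $re^{-\ell}$. Suppose that a margin depends only on $\pi\varphi$, for some $\Delta$. Start from a constant arc with value $r\ge e^\Delta$ and follow $re^{-t}$ until $t=\ln r$. The truncated history at that time does not depend on $r$.

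By continuity and positivity of the margin, the solution can continue as $(1+cu)e^{-u}$ for $u=t-\ln r\in[0,u_0]$, with $c,u_0>0$ independent of $r$. At $u=u_0$ it exceeds $re^{-t}$ by a fixed amount, while $\tilde\beta$ allows an excess of at most $r^{-1/2}$. So no such margin enforces $\tilde\beta$.

## 6. Conclusions

We have characterized existence under Assumption 1, and well-posedness and robust $\mathcal{KL}$ stability of compact sets under Assumption 2. These results need neither finite nor fading memory, nor Lipschitz initial arcs. Closed sets are covered when the regularization has no finite escape. The robustness proof recovers earlier initial conditions from the current history, and this allows the perturbed estimate to be prescribed.

Our margin may depend on the whole past even when the system has finite memory. Example 6 shows that this is unavoidable for prescribed estimates. We have not determined when a margin with finite memory exists in the absence of (L).

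## References

[1] F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, *Asymptotic stability and smooth Lyapunov functions*, J. Differential Equations, 149 (1998), pp. 69–114.

[2] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

[3] H. G. Guseinov, A. I. Subbotin, and V. N. Ushakov, *Derivatives for multivalued mappings with applications to game-theoretical problems of control*, Problems Control Inform. Theory, 14 (1985), pp. 155–167.

[4] G. Haddad, *Monotone viable trajectories for functional differential inclusions*, J. Differential Equations, 42 (1981), pp. 1–24.

[5] Y. Hino, S. Murakami, and T. Naito, *Functional Differential Equations with Infinite Delay*, Lecture Notes in Math. 1473, Springer, 1991.

[6] J. Jiang and C. Keller, *Viability for locally monotone evolution inclusions and lower semicontinuous solutions of Hamilton–Jacobi–Bellman equations in infinite dimensions*, arXiv:2408.02915.

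[7] N. N. Krasovskii, *Stability of Motion*, Stanford University Press, 1963.

[8] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[9] J. Liu and A. R. Teel, *Lyapunov-based sufficient conditions for stability of hybrid systems with memory*, IEEE Trans. Automat. Control, 61 (2016), pp. 1057–1062.

[10] J. Liu and A. R. Teel, *Hybrid systems with memory: Existence and well-posedness of generalized solutions*, SIAM J. Control Optim., 56 (2018), pp. 1011–1037; arXiv:1507.06210.

[11] K.-Z. Liu, X.-F. Wang, A. R. Teel, X.-M. Sun, and J. Liu, *A Matrosov theorem for hybrid systems with memory*, IEEE Trans. Automat. Control, 66 (2021).

[12] J. Nishiguchi, *Theory of well-posedness for delay differential equations via prolongations and $C^1$-prolongations: its application to state-dependent delay*, arXiv:1810.05890.

[13] R. G. Sanfelice, R. Goebel, and A. R. Teel, *Generalized solutions to hybrid dynamical systems*, ESAIM Control Optim. Calc. Var., 14 (2008), pp. 699–724.

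[14] A. R. Teel and L. Praly, *A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions*, ESAIM Control Optim. Calc. Var., 5 (2000), pp. 313–367.

[15] W. Wang, N. Li, and W. Ren, *A characterization of integral input-to-state stability for hybrid systems with memory*, arXiv:2604.21542.

## Appendix A. Proof of Lemma 1

(a) Suppose first that $\varphi_i\to\varphi$, and put $\varepsilon_i=\tilde d(\varphi_i,\varphi)+|s_i-s|$. The partners of $(s_i,k)$ in $\operatorname{dom}\varphi$ tend to $(s,k)$. Closedness of the domain and continuity of $\varphi$ give the first two assertions.

Cut the graphs of $\varphi_i$ and $\varphi$ at $(s_i,k)$ and $(s,k)$, keeping the earlier parts. A retained point whose partner is discarded has index $k$ and time within $\varepsilon_i$ of $s$. The values at such points tend to $\varphi(s,k)$ uniformly. Match these points instead to the last point of the other cut graph. After translating the last points to time $(0,0)$, we obtain $\tilde d(\mathcal A_{[s_i,k]}\varphi_i,\mathcal A_{[s,k]}\varphi)\to0$.

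Under graphical convergence, the points $(s_i,k,\varphi_i(s_i,k))$ are bounded and all their cluster points lie in $\operatorname{gph}\varphi$. This gives the first two assertions. Limits of retained points are retained. Conversely, a point of $\operatorname{gph}\varphi$ strictly before $(s,k)$ is a limit of points of $\operatorname{gph}\varphi_i$ that are eventually retained, and the last point is the limit of the last points. So the cut graphs converge, as do their translates.

(b) Each new graph is the union of a translate of the old graph with either the translated graph of the prolongation or one point. Both parts converge, and finite unions preserve either kind of convergence. ∎

## Appendix B. Proof of Lemma 2

(a) By Assumption 2, all arcs at which $\rho$ is evaluated along the $x_i$ have uniformly bounded norm. Hence $x_i$ is a trajectory of $\mathcal H_{\varepsilon_i}$ for some constants $\varepsilon_i\to0$, and the forward flows have a common Lipschitz constant.

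Pass to a subsequence along which the number of forward jumps is constant and each of the finitely many flow pieces converges. Appending the limit pieces to $\varphi$ defines $x$. Repeated use of Lemma 1(b) gives $\mathcal A_{\ell_i}x_i\to\mathcal A_\ell x$. By Lemma 1(a), along any further subsequence,
$$
(t_i,j)\in\operatorname{dom}x_i,\quad t_i\to t\quad\Longrightarrow\quad\mathcal A_{[t_i,j]}x_i\to\mathcal A_{[t,j]}x. \tag{10}
$$

***Proof of (S2).*** Let $x$ jump at $(t,j)$, and let $(t_i,j)$ be the corresponding jump of $x_i$. There are $\psi_i\in\mathcal D$ within $\varepsilon_i$ of $\mathcal A_{[t_i,j]}x_i$, and $v_i\in\mathcal G(\psi_i)$ within $\varepsilon_i$ of $x_i(t_i,j+1)$. Then $\psi_i\to\mathcal A_{[t,j]}x$ and $v_i\to x(t,j+1)$. This is (S2) for $\widehat{\mathcal H}$.

***Proof of (S1).*** Let $t$ be interior to the $j$th forward flow interval of $x$, and put $\psi=\mathcal A_{[t,j]}x$. Applying (10) at times $t_i\to t$ where $x_i$ satisfies (S1) gives $\psi\in\overline{\mathcal C}$.

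For every $\eta>0$ there is $a>0$ such that
$$
\mathcal F\big(\mathcal B(\mathcal A_{[t',j]}x_i,\varepsilon_i)\big)\subseteq\widehat{\mathcal F}(\psi)+\eta\mathbb B,\qquad |t'-t|\le a,\quad i\ge1/a.
$$
Otherwise (10) would yield, along a subsequence, $\psi_i\to\psi$ and $f_i\in\mathcal F(\psi_i)$ outside the right side. The $f_i$ are bounded and their cluster points belong to $\widehat{\mathcal F}(\psi)$, a contradiction.

Consequently $\dot x_i(t',j)\in\widehat{\mathcal F}(\psi)+(\eta+\varepsilon_i)\mathbb B$ for almost all such $t'$. Integrating and letting $i\to\infty$ shows that all sufficiently short difference quotients of $x(\cdot,j)$ at $t$ lie in $\widehat{\mathcal F}(\psi)+\eta\mathbb B$. As $\eta$ is arbitrary, $\dot x(t,j)\in\widehat{\mathcal F}(\psi)$ wherever the derivative exists.

(b) Pass to a subsequence with $\sup|x_i|\to\infty$. For each integer $R>\sup_i\|\mathcal A_0x_i\|$ and all large $i$, stop $x_i$ when $|x_i|\ge R$ first holds. By Assumption 2, which bounds a final jump, the stopped arcs are bounded uniformly in $i$.

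Part (a) and a diagonal argument give limit trajectories $x^R$ whose last values have norm at least $R$. By Lemma 1(a), $x^R$ is an initial piece of $x^{R+1}$. Their union $x$ is an unbounded trajectory of $\widehat{\mathcal H}$ with $\sup L(x)\le T$. By (F1), it is an escaping solution.

Any hybrid time below $\sup L(x)$ is strictly below the last time of some $x^R$. Convergence of the corresponding stopped arcs gives the assertion about graphs. ∎
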